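# Near-Linear Communication for Concave Maximization over Distributed Constraints with Few Edge Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of several agents privately holds a polytope, and a coordinator wants to maximize a Lipschitz concave function of all their variables. Known high-accuracy protocols for general convex constraints use a number of bits quadratic in the dimension. We show that near-linear communication suffices when the edges of each polytope are parallel to vectors from a short public list. For polytopes in $[-1,1]^{d_i}$ of total dimension $N$, lists of size $D$, and a $1$-Lipschitz objective, our deterministic protocol finds an $\varepsilon$-feasible, $\varepsilon$-optimal point with $O(N\log^8(ND/\varepsilon))$ bits. The bound does not depend on the number of vertices or facets.

As an application, we consider monotone submodular maximization under any number of overlapping private matroid constraints. With $O(N\log^8N)$ bits we find a feasible fractional solution with approximation ratio $1-1/e$ and no additive error. Any positive ratio requires $\Omega(N)$ bits. These are results on communication only: local computation is unrestricted, and the number of rounds may be nearly linear in $N$.

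## 1. Introduction

In many multi-agent systems, no participant knows the whole feasible set. Typical questions are the following.

- *(Shared sensing)* Which measurements should a team take if each needs the cooperation of several robots with their own scheduling restrictions?
- *(Data selection)* Which records should enter a summary if several owners impose private quotas on them?
- *(Resource allocation)* How should goods be divided among users who see some as substitutes and others as complements?

The first two lead to the problem

$$
\text{maximize } f(S)\qquad\text{subject to}\qquad S\cap\mathcal Y_i\in\mathcal I_i\quad(i=1,\dots,n),\tag{1}
$$

where $f$ is submodular and only agent $i$ knows the family $\mathcal I_i$.

Robey et al. (2021) studied (1) when the sets $\mathcal Y_i$ are disjoint and each agent picks one action. They write the relaxed feasible region as an intersection of local polytopes. Their algorithm CDCG reaches the ratio $1-1/e$ up to an error $O(1/T)$ after $T$ exchanges of full decision vectors.

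Their formulation raises a broader question: how much communication does it take to optimize over an intersection of private constraints? Once the constraints overlap, the agents must also agree on feasibility. Once they are general matroids, an agent cannot afford to describe its constraint, because the number of matroids is doubly exponential (Knuth, 1974). First-order methods pay polynomially in the inverse accuracy, and cutting-plane methods pay quadratically in the dimension.

We show that polylogarithmically many bits per variable suffice. The reason is geometric and is not specific to matroids. A matroid polytope can have exponentially many vertices and facets, but its edges point in only quadratically many directions. That is the only property we use.

**Contributions.** We introduce Constraint-Distributed Edge Trading (CDET), a deterministic protocol with unrestricted local computation.

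1. CDET maximizes any Lipschitz concave function over bounded private polytopes with at most $D$ publicly listed edge directions each. It reaches accuracy $\varepsilon$ in value and feasibility with $O(N\log^8(ND/\varepsilon))$ bits (Theorem 1).
2. For monotone $f$ and overlapping matroids, it attains the ratio $1-1/e$ for the continuous relaxation of (1), with no error term, using $O(N\log^8N)$ bits, where $N=\sum_i|\mathcal Y_i|$ (Theorem 2). This communication is optimal up to logarithmic factors (Proposition 3).
3. It also applies without any submodular structure, for example to the fractional welfare problem with bounded complementarities (Corollary 4).

## 2. Related work

Continuous greedy attains $1-1/e$ under one matroid constraint (Calinescu et al., 2011). Decentralized versions distribute either the objective (Mokhtari et al., 2018) or a partition constraint (Robey et al., 2021; Rezazadeh and Kia, 2021). Ene et al. (2019) give parallel algorithms for matroid and packing constraints. The iteration counts of these decentralized and parallel methods are polynomial in the inverse accuracy. Unlike our protocol, they are computationally efficient.

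The communication complexity of convex optimization goes back to Tsitsiklis and Luo (1987). Vempala et al. (2020) treat linear programs. The closest general result is that of Ghadiri et al. (2024), which builds on Dong et al. (2022). It minimizes a sum of Lipschitz convex functions, the $i$th depending on $d_i$ variables, with $\widetilde O(\sum_i d_i^2)$ bits on a blackboard. It needs no assumption on edges. Under our assumption, the dependence on each $d_i$ becomes linear.

Blikstad et al. (2022) solve bipartite matching with near-linear communication by using cutting planes that have short descriptions. In our setting, describing a single facet or vertex can take $\Omega(d_i)$ bits. For flows on $m$ vertices, Gholizadeh and Jiang (2025) and van den Brand et al. (2026) use $\widetilde O(m^{3/2})$ bits. The same bound for two matroids on $m$ elements follows by simulating the rank-oracle algorithm of Chakrabarty et al. (2019).

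Our proof draws on several earlier ideas. Edge directions were used as a complexity parameter by Onn and Rothblum (2004). Replacing a few large interior-point steps by many small ones is central to Chen et al. (2022). Axiotis et al. (2021) approximate submodular base polytopes by graphs. Our barrier is that of Bubeck and Eldan (2019), and our determinant argument resembles the construction of barycentric spanners (Awerbuch and Kleinberg, 2004). Lemma 8 adapts the interpolation proof of the Sudakov–Fernique inequality (see Chatterjee, 2005). Its use in Lemma 9 was suggested by Razborov's (1992) bound on submodular complexity measures.

## 3. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_S$ is the indicator vector of $S$. The support function of a compact convex set $B$ is $h_B(y)=\max_{u\in B}\langle y,u\rangle$. The segment between $-v$ and $v$ is $[-v,v]$. We write
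$$B\ominus Z=\{u:u+Z\subseteq B\}.$$
Differential entropy, in natural logarithms, is denoted by $\operatorname{Ent}$. Logarithms inside $O(\cdot)$ are taken to be at least one.

**Background and relevant definitions.** Write $f(j\mid S)=f(S\cup\{j\})-f(S)$. A set function is *monotone* if these marginals are nonnegative. It is *submodular* if $f(j\mid S)\ge f(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$. It is *normalized* if $f(\varnothing)=0$. Its *multilinear extension* is $F(y)=\mathbb E f(R(y))$, where $R(y)$ contains each $j$ independently with probability $y_j$.

Let $\mathcal A$ be a finite set of unit vectors. A polytope *has edge directions in $\mathcal A$* if each of its edges is parallel to a member of $\mathcal A$. The edges of matroid polytopes and of submodular base polytopes are parallel to vectors $\mathbf e_j$ or $\mathbf e_j-\mathbf e_k$ (see Schrijver, 2003). For these polytopes, $d^2$ directions suffice in dimension $d$.

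Let $K\subset\mathbb R^d$ be a full-dimensional polytope, and let $z$ be an interior point. Define
$$G(z,K)=\max\{\operatorname{Ent}(X):X\in K,\ \mathbb EX=z\}.$$
The maximizer has density $\mu(u)\propto e^{\langle g,u\rangle}$ on $K$, for a unique vector $g$. The function $-G(\cdot,K)$ is the *entropic barrier* of $K$.

Let $\nu_k$ be the outer unit normal of the $k$th facet of $K$, and let $\lambda_k$ be the surface integral of $\mu$ over that facet. We define
$$
c(v)=\sum_k\lambda_k|\langle v,\nu_k\rangle|,\qquad \Lambda=\sum_k\lambda_k.\tag{2}
$$
We call the norm $c$ the *surface price* at $(z,K)$. It measures the rate at which probability leaves $K$ under shifts along $\pm v$.

## 4. Problem Statement

Each agent has a two-way channel to a coordinator, and we count all bits sent on all channels. Local computation, including exact real arithmetic, is free.

On a connected communication graph, any agent that knows the objective can act as coordinator. If messages are routed along a spanning tree, the bounds below hold for the traffic on each edge.

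### 4.1 Overlapping distributed constraints

**Problem 1.** Let $\mathcal Y=\bigcup_i\mathcal Y_i$, where the nonempty sets $\mathcal Y_i$ are public and may overlap. Agent $i$ privately holds a nonempty family $\mathcal I_i\subseteq2^{\mathcal Y_i}$ that is closed under taking subsets. The coordinator knows a normalized monotone submodular function $f$. Put
$$\mathcal P_i=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal I_i\},\qquad \mathcal P=\{y:y|_{\mathcal Y_i}\in\mathcal P_i\text{ for all }i\}.$$
The task is to maximize $F(y)$ over $y\in\mathcal P$.

The continuous problem of Robey et al. is the case of disjoint sets $\mathcal Y_i$ with $\mathcal I_i=\{S:|S|\le1\}$.

### 4.2 The general concave problem

**Problem 2.** Agent $i$ privately holds a nonempty polytope $B_i\subseteq[-1,1]^{d_i}$, where $d_i\ge1$. Its edge directions lie in a public list $\mathcal A_i$ of size at most $D$. Let $N=\sum_i d_i$. The coordinator holds a concave, $1$-Lipschitz function $H:\mathbb R^N\to\mathbb R$. The task is to approximate
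$$\mathrm{OPT}=\max\{H(x_1,\dots,x_n):x_i\in B_i\text{ for all }i\}.$$

The agents need not know $H$. Since $H$ may be nonsmooth, it can tie together different agents' copies of a shared variable. This is how we reduce Problem 1 to Problem 2.

## 5. Constraint-Distributed Edge Trading

### 5.1 Intuition for the algorithm

Each agent advertises a simple subset of its slightly enlarged polytope. This subset is a center plus a sum of segments, which we call *links*. The coordinator optimizes over the advertised sets and pays a quadratic charge for using the links.

The agent and the coordinator each have a private gradient. Each compares its gradient with a *quote* that both can compute. If either finds a discrepancy along a listed direction, it announces a small step in that direction. The agent also adds links whose surface price is low and withdraws links whose surface price is high.

Every such move takes logarithmically many bits and raises a common potential by an inverse polylogarithmic amount. When no move remains, the two gradients nearly agree along every listed direction. This is much weaker than the centrality condition of a standard interior-point method. The main step of the analysis shows that it nevertheless certifies near-optimality, because the list contains all edge directions.

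### 5.2 Description of the steps

The small parameters $\rho,\omega,\delta,\kappa$ are fixed in Appendix A. Add the coordinate vectors to each $\mathcal A_i$, and put
$$B_i^+=B_i+[-\rho,\rho]^{d_i}.$$
Every edge of a Minkowski sum is parallel to an edge of a summand. Hence $B_i^+$ has edge directions in $\mathcal A_i$.

Agent $i$ and the coordinator both store two points $z_i,p_i$ and a list $E_i$ of links. Each link is a multiple of a vector in $\mathcal A_i$. The agent privately forms
$$K_i=B_i^+\ominus\sum_{v\in E_i}[-v,v].$$
The protocol keeps $z_i$ in the interior of $K_i$. Let $g_i$ and $c_i$ be the vector and the surface price defined in Section 3 at $(z_i,K_i)$.

Both parties can compute
$$L_i=\omega^2I+\sum_{v\in E_i}vv^\top,\qquad \|u\|_i=(u^\top L_i^{-1}u)^{1/2},$$
and the charge
$$
C_i(w)=64\min\Big\{\|t\|^2+\|r\|^2:\ \sum_{v\in E_i}t_vv+\omega r=w,\ \ \|t\|_\infty\le\tfrac12\Big\}.\tag{3}
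$$

For a weight $\beta\le1/\omega$, the coordinator privately computes
$$
x=\arg\max_{x'}\Big\{\beta H(x')-\sum_iC_i(x'_i-p_i)\Big\}.\tag{4}
$$
The maximizer exists and is unique, because each $C_i$ is strictly convex and grows quadratically.

For agent $i$, let $(t,r)$ attain $C_i(p_i-z_i)$, and let $(t',r')$ attain $C_i(x_i-p_i)$. We call $t_v$ and $t'_v$ the *loads* of the link $v$. Define
$$q_i=128L_i^{-1}(p_i-z_i),\qquad y_i=128L_i^{-1}(x_i-p_i).$$
The quote $q_i$ and the loads $t_v$ are known to both parties.

To **drop** a link $v$, the coordinator rounds $t'_v$ toward zero to a multiple $\hat t$ of $\delta$ and sends it. Both parties then delete $v$ and set
$$p_i\gets p_i+\hat tv,\qquad z_i\gets z_i+(t_v+\hat t)v.$$

In the following moves, $a$ ranges over $\mathcal A_i$, and a *step along $a$* is a vector $\pm2^ka$ with $k\in\mathbb Z$.

*Coordinator moves.*

- **(M1)** If a link has $\max(|t_v|,|t'_v|)\ge1/4$, drop it.
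- **(M2)** If $|\langle a,y_i-q_i\rangle|>\kappa\|a\|_i$, add to $p_i$ the step $u$ along $a$ with $\langle u,y_i-q_i\rangle>0$ and $\|u\|_i\in(\kappa/2000,\kappa/1000]$.

*Agent moves.* Write $M_i(u)=\max(\|u\|_i,c_i(u))$.

- **(M3)** If a link has $c_i(v)>300$, ask to drop it.
- **(M4)** If $\|a\|_i>2\cdot10^4c_i(a)$, append to $E_i$ a step $v$ along $a$ with $1\le\|v\|_i<2$.
- **(M5)** If $|\langle a,q_i-g_i\rangle|>\kappa M_i(a)$, add to $z_i$ the step $u$ along $a$ with $\langle u,q_i-g_i\rangle>0$ and $M_i(u)\in(\kappa/2000,\kappa/1000]$.

> **Algorithm 1 (CDET).**
>
> 1. Each agent sends a point $z_i\in\rho\mathbb Z^{d_i}$ within $\ell_\infty$-distance $\rho/2$ of $B_i$. Set $p_i=z_i$ and $E_i=\varnothing$. Mark every agent.
> 2. For $\beta=1,2,4,\dots,1/\omega$, run a *phase* by repeating the following. The coordinator recomputes $x$ from (4) and takes the first applicable option:
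>    - Make a move (M1), and mark the agent concerned.
>    - Make a move (M2), and mark the agent concerned.
>    - Poll a marked agent. The agent makes one of (M3)–(M5) if it can, and is unmarked otherwise.
>    - End the phase.
> 3. The coordinator outputs $x$.

Whether agent $i$ has a move depends only on $B_i,E_i,z_i,p_i$. An unmarked agent therefore has none, and no move of any type is available when a phase ends.

## 6. Convergence Analysis

**Theorem 1.** *For every instance of Problem 2 and every $\varepsilon\in(0,1)$, CDET outputs a point $x$ with*
$$H(x)\ge\mathrm{OPT}-\varepsilon,\qquad \operatorname{dist}\Big(x,\prod_iB_i\Big)\le\varepsilon.$$
*The protocol is deterministic and communicates $O(N\log^8(ND/\varepsilon))$ bits.*

For families closed under subsets, both errors can be removed from the resulting submodular guarantee.

**Theorem 2.** *In Problem 1, suppose that each $\mathcal P_i$ has edge directions in a public list of size at most $D$. Let $N=\sum_i|\mathcal Y_i|$. A deterministic protocol using $O(N\log^8(ND))$ bits finds $y\in\mathcal P$ with*
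$$F(y)\ge(1-1/e)\max_{y'\in\mathcal P}F(y').$$
*For matroids, the communication is $O(N\log^8N)$. If the matroids have disjoint ground sets, local randomized rounding then gives a feasible set for (1) whose expected value is at least $1-1/e$ times the optimum.*

**Proposition 3.** *Any protocol for Problem 1 that achieves a positive approximation ratio with probability at least $2/3$ needs $\Omega(N)$ bits in the worst case. This holds even for two matroids and a public linear objective.*

Appendix B contains the supporting lemmas, and Appendix C proves these three statements.

## 7. Further Consequences

Consider $n$ bidders and $m$ items, with private valuations $u_i:2^{[m]}\to\{0,\dots,W\}$. The *configuration LP* maximizes $\sum_i\mathbb Eu_i(S_i)$ over random bundles such that each item is used at most once in expectation.

Say that $u_i$ has *exchanges of size at most $\Delta$* if, whenever exactly two bundles maximize $u_i(S)-\langle p,\mathbf 1_S\rangle$ for some $p\in\mathbb R^m$, they differ in at most $\Delta$ items. Conditions of this kind are studied by Baldwin and Klemperer (2019) and by Nguyen and Vohra (2024). They allow complementarities.

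**Corollary 4.** *If all valuations have exchanges of size at most $\Delta$, the value of the configuration LP can be computed within $\varepsilon\in(0,1)$ using $O(nm\,\Delta^8\log^8(nmW/\varepsilon))$ bits.*

*Proof.* Let $B_i$ be the convex hull of all points $(\mathbf 1_S,u_i(S)/W)$ and $(\mathbf 1_S,-1)$. An edge exposed by a vector with nonpositive last coordinate is parallel to a coordinate axis. Any other edge joins two bundles that differ in at most $\Delta$ items. Thus $D\le(2m+1)^\Delta(2W+1)$.

Write the points of $B_i$ as $(x_i,b_i)$, and consider the objective
$$\sum_ib_i-\sum_j\Big(\sum_ix_{ij}-1\Big)^+.$$
Its maximum is at least the LP value divided by $W$. Conversely, each $(x_i,b_i)$ yields a random bundle with marginals $x_i$ and expected value at least $Wb_i$. Delete each overused item with total probability equal to its excess. This loses at most $W$ times the penalty, so the maximum equals the LP value divided by $W$. The objective is concave and $\sqrt N$-Lipschitz, and Theorem 1 applies after scaling. ∎

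For comparison with Section 2, we also record a familiar special case. Let $f_i$ be normalized submodular functions on $\mathcal Y_i$ with integer values in $[-W,W]$. By Edmonds (1970),
$$\min_S\sum_if_i(S\cap\mathcal Y_i)=\max\sum_j\min\Big(0,\sum_{i:j\in\mathcal Y_i}x_{ij}\Big),$$
where each $x_i$ ranges over the base polytope of $f_i$. Scaling, applying Theorem 1, and rounding give this value exactly with $O(N\log^8(NW))$ bits. The optimal values of cardinality matroid intersection and minimum $s$–$t$ cut are instances.

## 8. Conclusion

A private polytope with polynomially many publicly listed edge directions costs only polylogarithmically many bits per variable, whatever Lipschitz concave objective couples it to the other constraints. Up to logarithmic factors, this determines the communication needed for a fractional $1-1/e$ approximation under overlapping private matroids.

The protocol is not a practical replacement for CDCG, and we report no simulations. It uses $\widetilde O(N)$ sequential messages, and it requires computations on $B_i^+\ominus Z$ that we do not know how to perform efficiently. We do not claim lossless rounding for overlapping constraints. We leave open whether Theorem 1 can be achieved with polynomial local computation.

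## References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.
- E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 2019.
- J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022.
- J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.
- S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.*, 2019.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007. Journal version: *SIAM J. Comput.*, 2011.
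- D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong. Faster matroid intersection. *FOCS*, 2019.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- S. Chewi. The entropic barrier is $n$-self-concordant. *Geometric Aspects of Functional Analysis*, 2023.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
- A. Ene, H. L. Nguyen, and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.
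- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- H. Gholizadeh and Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- D. E. Knuth. The asymptotic number of geometries. *J. Combin. Theory A*, 1974.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Mokhtari, H. Hassani, and A. Karbasi. Decentralized submodular maximization: bridging discrete and continuous settings. *ICML*, 2018.
- T. Nguyen and R. Vohra. (Near-)substitute preferences and equilibria with indivisibilities. *J. Political Economy*, 2024.
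- S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 2004.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- A. Razborov. On submodular complexity measures. *Boolean Function Complexity*, 1992.
- N. Rezazadeh and S. S. Kia. Distributed strategy selection: a submodular set function maximization approach. arXiv:2107.14371, 2021.
- A. Robey, A. Adibi, B. Schlotfeldt, H. Hassani, and G. J. Pappas. Optimal algorithms for submodular maximization with distributed constraints. *L4DC*, 2021. arXiv:1909.13676.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.

## Appendix A: Parameters and Standard Facts for Theorem 1

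Let $c_0$ be a sufficiently large absolute integer constant, and set
$$\ell=\lceil\log_2(8ND/\varepsilon)\rceil,\qquad \rho=2^{-\ell},\qquad \omega=2^{-c_0\ell},\qquad \delta=\frac{\rho\omega}{32N^2}.$$
After the coordinate vectors are added, each list has at most $2^\ell$ members. Define
$$b=1+\ln(2^{\ell+1}),\qquad J=\lceil b/\delta\rceil,\qquad \eta=\sum_{j=1}^J\frac1j,\qquad \sigma=\frac1{\sqrt{2\ln(1/\delta)}},$$
$$\kappa_0=\frac{\sigma}{3b\eta},\qquad \kappa=10^{-5}\kappa_0.$$
Then $\sigma\le1$ and $1/\kappa=O(\ell^{5/2})$.

We use the following published facts.

**(F1)** The entropic barrier is self-concordant (Bubeck and Eldan, 2019; Chewi, 2023). Its gradient at $z$ is $g$, and its Hessian is $\operatorname{Cov}(\mu)^{-1}$. Write $\|u\|_z^2=u^\top\operatorname{Cov}(\mu)^{-1}u$. Self-concordance implies that if $\|u\|_z\le1/2$, then $z+u$ is interior to $K$ and
$$G(z+u,K)\ge G(z,K)-\langle g,u\rangle-\|u\|_z^2.$$

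**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ everywhere (Lovász and Vempala, 2007).

We also use two elementary bounds. A density on $\mathbb R$ bounded by $M$ has variance at least $1/(12M^2)$. A nonnegative random variable $T$ satisfies $\operatorname{Ent}(T)\le1+\ln\mathbb ET$.

## Appendix B: Preliminary Lemmas

Lemmas 6 and 7 describe how entropy responds to the moves. Lemmas 8 and 9 provide the optimality certificate, and they are where edge directions are used. Lemmas 10–12 analyze the protocol.

In the first two lemmas, fix $(z,K)$ as in Section 3, and let $X$ have density $\mu$.

**Lemma 6.** *We have*
$$
\sum_k\lambda_k\nu_k=g,\qquad \sum_k\lambda_k\big(h_K(\nu_k)-\langle z,\nu_k\rangle\big)=d.\tag{5}
$$
*For every $v$, the total variation distance between $X$ and $X+v$ is at most $c(v)$, and $\|v\|_z\le16c(v)$.*

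*Proof.* Inside $K$ we have $\nabla\mu=g\mu$. Integrating over $K$ gives the first identity. The second is the divergence theorem for the field $\mu(u)(u-z)$, whose divergence integrates to $d+\langle g,\mathbb EX-z\rangle=d$.

On a chord parallel to $v$, the density $\mu$ is monotone. Its total variation along the whole line is therefore at most twice the sum of its two endpoint values. The integral of that sum over all such lines is $c(v)/\|v\|$. Hence $\int|\mu(u+v)-\mu(u)|\,du\le2c(v)$, which is the total variation bound.

For the last claim, scale $v$ so that $c(v)=1/4$. Fix $\theta\ne0$, and let $s$ be the standard deviation of $\langle\theta,X\rangle$. Suppose that $\langle\theta,v\rangle>4s$. By Chebyshev's inequality, the halfspace $\{u:\langle\theta,u-z\rangle\le2s\}$ has probability at least $3/4$ under $X$ and at most $1/4$ under $X+v$. This contradicts the total variation bound. Thus $\langle\theta,v\rangle\le4s$ for all $\theta$, which means $\|v\|_z\le4$. ∎

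**Lemma 7.**

*(a) If $c(u)\le1/32$, then $z+u$ is interior to $K$ and*
$$G(z+u,K)\ge G(z,K)-\langle g,u\rangle-256c(u)^2.$$

*(b) If $c(v)\le10^{-4}$, then $z$ is interior to $K'=K\ominus[-v,v]$, and $G(z,K')\ge G(z,K)-1$.*

*(c) Let $v\ne0$, and let $K^+$ be a polytope containing $K+[-v,v]$. If $|t|\le1$, then $z+tv$ is interior to $K^+$ and $G(z+tv,K^+)\ge G(z,K)$. If $|t|\le1/2$, then also*
$$G(z+tv,K^+)\ge G(z,K)+\ln\frac{c(v)}{2e}.$$

*Proof.* Part (a) follows from (F1) and Lemma 6.

(b) Let $\alpha=\Pr[X\notin K']$. This event requires $X+v\notin K$ or $X-v\notin K$. Lemma 6 therefore gives $\alpha\le2\cdot10^{-4}$.

Condition $X$ on lying in $K'$, and call the new mean $z'$. The conditional density is still proportional to $e^{\langle g,u\rangle}$, so it is the entropy maximizer at $(z',K')$. Computing its entropy gives
$$G(z',K')=G(z,K)+\ln(1-\alpha)+\langle g,z-z'\rangle.$$

Fix $\theta\ne0$, and let $s$ be the standard deviation of $\langle\theta,X\rangle$. By Cauchy–Schwarz,
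$$|\langle\theta,z-z'\rangle|\le \frac{s\sqrt\alpha}{1-\alpha}\le \frac s{70}.$$
By (F2), the conditional density of $\langle\theta,X\rangle$ is at most $2/s$. Its standard deviation is therefore at least $s/7$. Thus $z-z'$ has local norm at most $1/10$ at $(z',K')$. Applying (F1) there shows that $z$ is interior to $K'$ and
$$G(z,K')\ge G(z,K)+\ln(1-\alpha)-1/100.$$

(c) The first assertion follows by translating $X$ by $tv$.

For the second, replace $(v,t)$ by $(-v,-t)$ if necessary, so that
$$c^+:=\sum_k\lambda_k\langle v,\nu_k\rangle^+\ge c(v)/2.$$
For $u\in K+\mathbb Rv$, let $T(u)=\max\{\tau:u+\tau v\in K\}$. For $\tau\ge0$, the function
$$\Pr[T(X)\ge\tau]=\Pr[X+\tau v\in K]$$
is log-concave by (F2). At zero it equals one, and its right derivative is minus the outward flux, namely $-c^+$. It is therefore at most $e^{-c^+\tau}$, and $\mathbb ET(X)\le2/c(v)$.

Let $U$ be independent of $X$ and uniform on $[-1/2,1/2]$. The vector $X'=X+(t+U)v$ lies in $K^+$ and has mean $z+tv$. Since $\operatorname{Ent}(X',U)=\operatorname{Ent}(X)$ and $U=T(X)-T(X')-t$,
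$$\operatorname{Ent}(X')-\operatorname{Ent}(X)=-\operatorname{Ent}(U\mid X')=-\operatorname{Ent}(T(X)\mid X')\ge-\operatorname{Ent}(T(X))\ge\ln\frac{c(v)}{2e}.\qquad∎$$

In the next two lemmas, $B\subset\mathbb R^d$ is a full-dimensional polytope with edge directions in $\mathcal A$, and $h=h_B$.

**Lemma 8.** *Let $\xi,\xi'$ be centered Gaussian vectors with $\mathbb E\langle a,\xi\rangle^2\le\mathbb E\langle a,\xi'\rangle^2$ for all $a\in\mathcal A$. Then $\mathbb Eh(w+\xi)\le\mathbb Eh(w+\xi')$ for every $w$.*

*Proof.* The function $h$ is linear on the normal cone of each vertex. Two such cones share a wall exactly when their vertices $u,u'$ are joined by an edge. Across that wall, $\nabla h$ jumps by $u'-u$, which is normal to the wall. The distributional Hessian of $h$ is therefore the sum, over all edges, of
$$\frac{(u'-u)(u'-u)^\top}{\|u'-u\|}$$
times surface measure on the corresponding wall.

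Convolve $h$ with a smooth, compactly supported probability density. The result $\tilde h$ has bounded first and second derivatives, and
$$\nabla^2\tilde h=\sum_{a\in\mathcal A}\psi_a\,aa^\top$$
for some nonnegative functions $\psi_a$.

Take $\xi,\xi'$ independent, and put $W_\tau=w+\sqrt{1-\tau}\,\xi+\sqrt\tau\,\xi'$. For $0<\tau<1$, Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb E\tilde h(W_\tau)=\frac12\sum_a\mathbb E\psi_a(W_\tau)\,\big(\mathbb E\langle a,\xi'\rangle^2-\mathbb E\langle a,\xi\rangle^2\big)\ge0.$$
As the support of the smoothing density shrinks, $\tilde h$ converges uniformly to $h$. ∎

**Lemma 9.** *Suppose that $0\in B$, that $\|u\|\le R$ on $B$, and that $|\mathcal A|\le2^\ell$. Take finitely many unit vectors $\nu_k$ with weights $\lambda_k>0$. Put $g=\sum_k\lambda_k\nu_k$, and define $c,\Lambda$ by (2). If*
$$|\langle a,w\rangle|\le\kappa_0c(a)\qquad\text{for all }a\in\mathcal A,$$
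*then*
$$h(g+w)\le4\sum_k\lambda_kh(\nu_k)+4R\sqrt d\,\delta\Lambda.$$

*Proof.* By homogeneity, assume $\Lambda=1$. Put $S=\sum_k\lambda_kh(\nu_k)$. Draw $V_1,\dots,V_J$ independently, choosing $\nu_k$ with probability $\lambda_k$. Let $\gamma_0,\dots,\gamma_J$ be standard Gaussian scalars and $\zeta$ a standard Gaussian vector, all independent of each other and of the $V_j$. Define
$$Y=\frac1\eta\sum_{j=1}^J\frac{V_j}{j},\qquad \xi'=\frac\sigma\eta\sum_{j=1}^J\frac{\gamma_jV_j}{j}+\delta\zeta.$$
Note that $\mathbb EY=g$.

*The noise costs little.* We have $\mathbb E(1+\sigma\gamma_j)^+\le2$ and $\mathbb E(1+\sigma\gamma_j)^-\le e^{-1/(2\sigma^2)}=\delta$. Since $h$ is sublinear and $0\le h\le R\|\cdot\|$,
$$
\mathbb Eh(Y+\xi')\le2S+R\delta+R\sqrt d\,\delta\le2S+2R\sqrt d\,\delta.\tag{6}
$$

*The noise is wide in every listed direction.* Fix $a$ with $c(a)>\delta$. Put $A_j=|\langle a,V_j\rangle|\in[0,1]$ and $\tau=c(a)/b$. Since $J\tau\ge1$,
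$$\sum_{j=1}^J\Pr[A_j>j\tau]=\sum_{j\ge1}\Pr[A_1>j\tau]\ge\frac{\mathbb EA_1}{\tau}-1=b-1.$$
By independence, the probability that $A_j/j\le\tau$ for all $j$ is at most $e^{1-b}=2^{-\ell-1}$.

Let $\mathcal E$ be the event that this failure occurs for no such $a$. It depends only on the $V_j$, and $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$,
$$
\operatorname{Var}(\langle a,\xi'\rangle\mid V_1,\dots,V_J)\ge\Big(\frac{\sigma c(a)}{b\eta}\Big)^2\ge9\langle a,w\rangle^2.\tag{7}
$$
Inequality (7) also holds when $c(a)\le\delta$, because of the term $\delta\zeta$.

*Comparison.* Put $\alpha=\sqrt{\pi/2}/\Pr[\mathcal E]\le3$ and $\xi=\alpha\gamma_0\mathbf 1_{\mathcal E}w$. Conditional on the $V_j$, Lemma 8 applies to $\xi$ and $\xi'$. On $\mathcal E$ this follows from (7), and otherwise $\xi=0$. Hence $\mathbb Eh(Y+\xi)\le\mathbb Eh(Y+\xi')$.

By the choice of $\alpha$, we have $\mathbb E[Y+\xi\mid\gamma_0>0]=g+w$. Jensen's inequality and $h\ge0$ give
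$$h(g+w)\le\mathbb E[h(Y+\xi)\mid\gamma_0>0]\le2\,\mathbb Eh(Y+\xi).$$
Now apply (6). ∎

We turn to the protocol. Let $\mathrm{OPT}^+$ be the maximum of $H$ on $\prod_iB_i^+$. Write $G_i=G(z_i,K_i)$, and define the potential
$$
\Phi=\beta H(x)+\sum_i\Big[G_i+2|E_i|-C_i(x_i-p_i)-C_i(p_i-z_i)\Big].\tag{8}
$$

We need two observations about the charges. First, at the optimum (4),
$$
\|r'\|\le\beta\omega/128\le1/128.\tag{9}
$$
Otherwise, shrink $r'$ slightly and move $x_i$ accordingly. The charge would fall at rate $128\|r'\|$, while $\beta H$ would fall at rate at most $\beta\omega$.

Second, suppose that the minimizer $(t,r)$ defining $C_i(w)$ has $\|t\|_\infty<1/4$. It is then the unconstrained least-squares solution, so $t_v=v^\top L_i^{-1}w$ and $r=\omega L_i^{-1}w$. Every link in $E_i$ has $\|v\|_i\le1$. Changing $w$ by $u$ therefore changes each least-squares load by at most $\|u\|_i$. It follows that
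$$
C_i(w+u)=64\|w+u\|_i^2\qquad\text{whenever }\|u\|_i\le1/4.\tag{10}
$$

**Lemma 10.** *Every move keeps $z_i$ interior to $K_i$ and raises $\Phi$ by at least $\kappa^2/4000$. Recomputing $x$ does not lower $\Phi$.*

*Proof.* The last assertion follows from (4). We evaluate each move with $x$ fixed. Interiority follows in each case from the part of Lemma 7 that is used.

Consider dropping a link $v$. Keep the other loads, and absorb the rounding error by adding $(t'_v-\hat t)v/\omega$ to $r'$. Since $z_i\pm v\in B_i^+\subseteq[-2,2]^{d_i}$, we have $\|v\|\le2\sqrt{d_i}$. The added vector thus has norm at most $1/16$, and by (9) it costs less than $1$. The two charges therefore fall by at least $64(t_v^2+t_v'^2)-1$ in total. The term $2|E_i|$ falls by $2$. The new body contains $K_i+[-v,v]$, and $|t_v+\hat t|\le1$.

- In (M1), $G_i$ does not fall, by Lemma 7(c). The gain is at least $4-1-2=1$.
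- In (M3), all loads are below $1/4$ in absolute value, so $|t_v+\hat t|\le1/2$. By Lemma 7(c), $G_i$ rises by at least $\ln(300/(2e))>4$. The gain is again at least $1$.

In (M4), the new link has $c_i(v)<10^{-4}$. By Lemma 7(b), $G_i$ falls by at most $1$. The charges do not rise, and $2|E_i|$ rises by $2$.

Moves (M2) and (M5) occur only when (M1) is unavailable, so (10) applies. In (M2), the gain is
$$\langle u,y_i-q_i\rangle-128\|u\|_i^2\ge\kappa\|u\|_i-128\|u\|_i^2.$$
In (M5), Lemma 7(a) shows that the gain is at least
$$\langle u,q_i-g_i\rangle-64\|u\|_i^2-256c_i(u)^2\ge\kappa M_i(u)-320M_i(u)^2.$$
For the prescribed step lengths, both quantities are at least $\kappa^2/4000$. ∎

**Lemma 11.** *At all times and for every $i$, we have $|E_i|=O(d_i\ell)$ and*
$$
\Phi\le\beta\,\mathrm{OPT}^++G_i+O(N\ell)\le\beta\,\mathrm{OPT}^++O(N\ell).\tag{11}
$$

*Proof.* Order the current links by insertion time. Each had $v^\top L_i^{-1}v\ge1$ just before its insertion. Omitting earlier links that have since been dropped only increases this quantity. By the matrix determinant lemma, each current link therefore at least doubles the determinant. Hence
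$$2^{|E_i|}\omega^{2d_i}\le\det L_i\le(1+4d_i|E_i|)^{d_i},$$
which gives $|E_i|=O(d_i\log(d_i/\omega))=O(d_i\ell)$.

Next, write
$$
x_i=\Big(z_i+\sum_{v\in E_i}(t_v+t'_v)v\Big)+\omega(r+r').\tag{12}
$$
The point in parentheses lies in $B_i^+$, because $z_i\in K_i$ and $|t_v+t'_v|\le1$. Since $\beta\omega\le1$, the value $\beta H(x)$ exceeds $\beta\,\mathrm{OPT}^+$ by at most the sum over agents of $\|r\|+\|r'\|$. Each agent's charges are at least $64(\|r\|^2+\|r'\|^2)$, so they cancel its contribution up to a constant. Finally, $G_j\le d_j\ln4$ for every $j$. ∎

Lemmas 10 and 11 imply that every phase ends.

**Lemma 12.** *At the end of a phase,*
$$\beta\big(\mathrm{OPT}^+-H(x)\big)\le O(N\ell).$$
*Moreover, for every agent, $G_i\ge-O(d_i\ell)$, both charges are $O(d_i\ell)$, and $\|r\|_\infty,\|r'\|_\infty\le1$.*

*Proof.* Move (M1) is unavailable. By (10), the gradient of $C_i$ at $x_i-p_i$ is $y_i$. Optimality in (4) then makes $(y_1,\dots,y_n)$ a supergradient of $\beta H$ at $x$. In particular, $\|y_i\|\le\beta$.

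Fix an agent, and omit its index except in the norm $\|\cdot\|_i$.

*The charges.* We have $r=\omega q/128$, $r'=\omega y/128$, and $t'_v=\langle v,y\rangle/128$. Since (M2) is unavailable for the coordinate vectors,
$$\|q\|_\infty\le\beta+\kappa/\omega\le2/\omega.$$
Together with Lemma 11, this proves the claims about $r,r'$ and the charges. By (12), it also gives
$$
|\langle y,x-z\rangle|=128\Big|\sum_vt'_v(t_v+t'_v)+\langle r',r+r'\rangle\Big|=O(d\ell).\tag{13}
$$

*The certificate.* Let $h$ be the support function of $B^+-z$. The polytope $K$ is defined by the inequalities
$$\langle\nu,u\rangle\le h_{B^+}(\nu)-\sum_{v\in E}|\langle v,\nu\rangle|,$$
where $\nu$ ranges over the facet normals of $B^+$. Each facet of $K$ comes from one of these inequalities. By (5) and the absence of (M3),
$$S:=\sum_k\lambda_kh(\nu_k)=d+\sum_{v\in E}c(v)\le d+300|E|=O(d\ell).$$

Because (M2), (M4) and (M5) are unavailable, every $a\in\mathcal A$ satisfies
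$$|\langle a,y-g\rangle|\le\kappa\|a\|_i+\kappa M(a)\le4\cdot10^4\kappa\,c(a)\le\tfrac12\kappa_0c(a).$$
Apply Lemma 9 to $B^+-z$, with $R=4\sqrt d$ and $w=2(y-g)$. This gives
$$
h(2y-g)\le4S+16d\delta\Lambda.\tag{14}
$$

*Bounding $\Lambda$.* Choose a point $z_0$ in the original polytope $B$. The ball of radius $\rho$ about $z_0$ lies in $B^+$, so $h(\nu_k)\ge\rho+\langle z_0-z,\nu_k\rangle$. Summing with weights $\lambda_k$ gives
$$
\begin{aligned}
\rho\Lambda&\le S+\langle z-z_0,g\rangle\\
&=S+\langle z_0-z,2y-g\rangle+2\langle z-z_0,y\rangle\\
&\le5S+16d\delta\Lambda+8\sqrt d\,\beta.
\end{aligned}
$$
Since $16d\delta\le\rho/2$, we obtain $\Lambda\le(10S+16\sqrt d\,\beta)/\rho$. Thus $\Lambda\le2^{O(\ell)}$, and the choice of $\delta$ gives $16d\delta\Lambda\le5S+8$.

*The optimality gap.* Sublinearity and (5) give $h(g)\le S$. With (14), this yields
$$2h(y)\le h(2y-g)+h(g)=O(d\ell).$$
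By (13), every $x^*\in B^+$ satisfies $\langle y,x^*-x\rangle\le O(d\ell)$. Summing over agents and applying the supergradient inequality proves the first claim.

*The entropy.* Since $c(u)\le\Lambda\|u\|$, Lemma 7(a) shows that $K$ contains the ball of radius $1/(32\Lambda)$ about $z$. The uniform distribution on an inscribed cube gives
$$G\ge-d\ln(16\Lambda\sqrt d)\ge-O(d\ell).\qquad∎$$

## Appendix C: Proofs of the Main Results

### Proof of Theorem 1

*Number of moves.* We claim that every phase starts with
$$
\Phi\ge\beta\,\mathrm{OPT}^+-O(N\ell).\tag{15}
$$
In the first phase, evaluate (8) at $x=z$. The charges vanish, and $H(z)\ge\mathrm{OPT}^+-4\sqrt N$. Each $B_i^+$ contains a cube of side $\rho$ centered at $z_i$, so $G_i\ge d_i\ln\rho$. This proves (15) for $\beta=1$. For a later phase, evaluate (8) at the final point of the preceding phase, with $\beta$ doubled, and apply Lemma 12.

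By (11), (15) and Lemma 10, a phase has $O(N\ell/\kappa^2)=O(N\ell^6)$ moves. There are $O(\ell)$ phases, and hence $O(N\ell^7)$ moves in total. A poll that produces no move unmarks an agent. The number of such polls is at most $n$ plus the number of moves.

*Message lengths.* A drop is specified by a link index and $\hat t$, which take $O(\ell)$ bits. Every other move is specified by a member of $\mathcal A_i$, a sign, and an exponent $k$. It remains to bound $k$.

Lemma 11 gives $2^{-O(\ell)}\le\|a\|_i\le1/\omega$. Inequality (15) persists throughout a phase, so (11) gives $G_i\ge-O(N\ell)$ at all times. Let $\tau$ be the distance from $z_i$ to the nearest facet hyperplane of $K_i$. Use orthonormal coordinates with one axis normal to that facet. Subadditivity of entropy gives
$$G_i\le1+\ln\tau+(d_i-1)\ln(4\sqrt{d_i}).$$
Hence $\tau\ge2^{-O(N\ell)}$. By (5), $c_i(a)\le\Lambda\le d_i/\tau$. It follows that $|k|=O(N\ell)$, so $k$ can be written with $O(\ell)$ bits.

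Initialization takes $O(N\ell)$ bits. The total communication is therefore $O(N\ell^8)$.

*Accuracy.* In the final phase, $\beta=1/\omega$. Lemma 12 and (12) give
$$H(x)\ge\mathrm{OPT}-O(N\ell)\,\omega,\qquad \operatorname{dist}\Big(x,\prod_iB_i\Big)\le(\rho+2\omega)\sqrt N.$$
The constant in the first bound depends on $c_0$ only through the link count in Lemma 11, and so grows at most linearly in $c_0$. Since $\omega=2^{-c_0\ell}$, both errors are at most $\varepsilon$ for a sufficiently large absolute constant $c_0$. ∎

### Proof of Theorem 2

Each agent first reports which singletons it allows. This takes $N$ bits in total. A coordinate forbidden by any agent vanishes on $\mathcal P$, so we may replace $f$ by the function that ignores all such elements. If all remaining singleton values are zero, output $y=0$. Otherwise, scale $f$ so that its largest singleton value is $1$. Put $m=|\mathcal Y|$.

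*A concave relaxation.* Following Calinescu et al. (2007), define on $\mathbb R^{\mathcal Y}$
$$f^*(w)=\min_{S\subseteq\mathcal Y}\Big[f(S)+\sum_jw_jf(j\mid S)\Big].$$
This is a minimum of affine functions with slopes in $[0,1]^m$. It is therefore concave, nondecreasing, and $\sqrt m$-Lipschitz. Monotonicity and submodularity give $f(T)\le f(S)+\sum_{j\in T}f(j\mid S)$. Taking expectations shows that $F\le f^*$ on the unit cube. Hence $V^*=\max_{\mathcal P}f^*$ satisfies
$$V^*\ge\max_{\mathcal P}F\ge1.$$

Set $B_i=\mathcal P_i$, and define
$$w(x)_j=\min_{i:j\in\mathcal Y_i}x_{ij},\qquad H(x)=f^*(w(x))/\sqrt m.$$
The function $H$ is concave and $1$-Lipschitz. Each $\mathcal P_i$ is closed under decreasing coordinates toward zero, so $w(x)\in\mathcal P$ whenever $x\in\prod_i\mathcal P_i$. Every point of $\mathcal P$ arises in this way. Thus $\mathrm{OPT}=V^*/\sqrt m$.

Apply Theorem 1 with $\varepsilon=1/(300m^2)$. Obtain $y_j$ by rounding $(w(x)_j-\varepsilon)^+$ down to a multiple of $\varepsilon$. For each $i$, the vector $y|_{\mathcal Y_i}$ is nonnegative and is dominated by the point of $\mathcal P_i$ nearest to $x_i$. Hence $y\in\mathcal P$. Also $y\ge w(x)-2\varepsilon\mathbf 1$, so
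$$
V:=f^*(y)\ge V^*-3m\varepsilon=V^*-\frac1{100m}.\tag{16}
$$

*Removing the error.* For $0\le\tau\le1$, put
$$\phi(\tau)=F(\tau y),\qquad b_j(\tau)=\mathbb Ef(j\mid R(\tau y))\in[0,1],\qquad U(\tau)=\sum_jy_jb_j(\tau).$$
The definition of $f^*$ gives $U\ge V-\phi$. We also have $b_j=(1-\tau y_j)\,\partial_jF(\tau y)$. Therefore, for $\tau<1$,
$$\phi'\ge U+\tau\sum_jy_j^2b_j\ge U+\frac{\tau U^2}{m},$$
where the last step uses Cauchy–Schwarz and $\sum_jb_j\le m$.

If $\phi(1)\ge2V/3$, then (16) gives $F(y)\ge0.66V^*>(1-1/e)V^*$.

Otherwise $U\ge V/3$ throughout, and so $\phi'\ge V-\phi+\tau V^2/(9m)$. Multiplying by $e^\tau$ and integrating gives
$$F(y)\ge(1-1/e)V+\frac{V^2}{9em}\ge(1-1/e)V^*.$$
The last step uses (16) and $V\ge0.99$. This proves the fractional guarantee. For matroids, we may take $D\le N^2$.

*Rounding for disjoint matroids.* The coordinator sends each agent its block of $y$, using $O(N\log N)$ bits in total. The agents independently apply randomized swap rounding (Chekuri et al., 2010). This procedure does not use the objective. It returns an independent set whose expected value, under any submodular function, is at least the multilinear value of the input.

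Replace independent sampling by swap rounding in one block at a time. Averaging $f$ over the other blocks gives a submodular function of the current block, so no replacement lowers the expectation. The union of the rounded sets is feasible for (1) and has expected value at least $F(y)$. Since $\max_{\mathcal P}F$ is at least the optimum of (1), the claim follows. ∎

### Proof of Proposition 3

Let $\mathcal Y_1=\mathcal Y_2=[m]$ and $f(S)=|S|$. Agent $i$ holds a set $A_i\subseteq[m]$ and the matroid $\mathcal I_i=2^{A_i}$. A feasible point of positive value exists exactly when $A_1\cap A_2\ne\varnothing$.

Let the first agent simulate the coordinator. A protocol with any positive approximation ratio then decides set disjointness. This requires $\Omega(m)$ bits even with bounded-error randomization (Kalyanasundaram and Schnitger, 1992), and here $N=2m$. ∎
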